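\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\tot}{\leftrightsquigarrow}
\newcommand{\Stop}{\mathsf{stop}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{From runs back to rules:\\ On the states of knowledge that one finite game can generate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Li and Wang, the knowledge of players with synchronous perfect recall is computed round by round from the rules of a game. We ask which finite epistemic models arise in this way, up to bisimulation, from one fixed finite game whose plays may be arbitrarily long. Fix finitely many players and information pieces, at least two of each. We prove that no finite game generates all finite models. On the other hand, for every $D$ there is one finite game with a commonly known start that generates every finite model whose information sets have at most $D$ worlds, and every finite acyclic model. Up to isomorphism this already fails for two players and $D=3$. It follows that the validities of the basic epistemic language over the fixed pieces are exactly those of a single finite game, whereas no finite game has this property once common knowledge is added.
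\end{abstract}

\section{Introduction}
\subsection{Small rules and large runs}

A game of imperfect information can be looked at in two ways. Its \emph{rules} say which moves are possible and what each player is told. Its \emph{runs} record what the players come to know, about the game and about each other, while it is played. \citet{LW15} separate the two and compute the runs from the rules by an iterated update. Each round of the computation yields an epistemic model, called a level of the run.

Small rules can have large runs. Consider the exchange of acknowledgements familiar from \citet{Rub89}. Player 1 sends a message, every message that arrives is acknowledged, and the channel may lose any of them. A handful of states suffices to describe this. Let $w_k$ be the play in which exactly $k$ messages have arrived. After $n$ rounds the uncertainty of the two players is a chain:
\[
w_0\ \overset{1}{\text{------}}\ w_1\ \overset{2}{\text{------}}\ w_2\ \overset{1}{\text{------}}\ w_3\quad\cdots\quad w_n .
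\]
Only at $w_0$ has player 2 received nothing, so no two of these worlds are bisimilar. Li and Wang close their paper by asking whether the levels must eventually repeat up to bisimulation. Chains of this kind show that they need not. The larger question remains: how far can the levels go?

That question is tied to another one raised by Li and Wang. They take the players' \emph{initial uncertainty} as a separate ingredient, and wonder whether it belongs to the rules, since it is often caused by them. There are two ways to read the claim that uncertainty comes from rules:
\begin{itemize}
\item Every finite epistemic model is produced by some finite rules.
\item Some finite rules produce every finite epistemic model, each along a suitable play.
\end{itemize}
The first is easy: let the first move choose a world of the model. But then the rules merely list the model. The second would say that complicated states of knowledge need only time, and no complicated rules. It cannot be refuted by counting, since one game may produce infinitely many models and a long play can spell out a description of any of them. In this paper we settle it.

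\subsection{The results and the ideas behind them}

Fix at least two players and a finite vocabulary of at least two information pieces. Say that a game \emph{generates} a model if each world of the model is bisimilar to some history of the game. As in \citet{LW15}, the players have synchronous perfect recall. We prove the following.
\begin{itemize}
\item \emph{There is no universal game.} For every $c$ there is a finite model that is generated by no game with at most $c$ states, actions and initial worlds. Its size is quasi-polynomial in $c$ (Theorem~\ref{th:no}).
\item \emph{There are universal games for bounded uncertainty.} For every $D$, one finite game with a commonly known start generates all finite models whose information sets have at most $D$ worlds. It also generates all finite acyclic models (Theorem~\ref{th:yes}).
\end{itemize}
Thus neither the number of worlds nor the depth of mutual knowledge is an obstacle for fixed rules. The obstacle needs both large information sets and cycles among them. For two-player frames in which all information sets meet equally many others, the two theorems yield an exact criterion for one game to generate all models on their subframes (Corollary~\ref{co:dense}). They also separate epistemic logic from its extension with common knowledge (Corollary~\ref{co:logic}).

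Both proofs start from the same observation. A history is a word, and its earlier and later parts interact only through the current state. So if we walk through a level from one indistinguishable history to the next, each step passes only a bounded amount of information between the two parts.

For the positive result, a history stores the last few steps of a walk through the target model. It also stores the name of a recently visited world, which is written down at the rate of one bit per step. If information sets are small, this record changes slowly enough to be kept up to date.

For the negative result, we use a random model in which every step offers a very large choice, and in which any bit of the name of the chosen information set can be read off quickly. We show that if an interval of rounds has control over many names, then so does one of the two parts into which we cut it. The meaning of `many' is the same before and after the cut. Hence the argument can be repeated however long the play is, until a single round controls more names than it has moves.

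\subsection{Related work}

\begin{itemize}
\item \citet{BGHP09} characterize the epistemic temporal models generated by sequences of updates in the style of \citet{BMS98}. \citet{DK08} show that, subject to seriality, any finite model can be turned into any other by one update with postconditions. These are the closest realization results we know. In both, the events are tailored to the target, as in the first reading above. Here they are fixed before the target is given.
\item \citet{Sad06} shows that iterating one finite event model with propositional preconditions can produce infinitely many non-bisimilar models. \citet{KR17} simulate Turing machines by finite event models with modal preconditions. Such results show that the sequence of models can be complicated. They do not say whether prescribed models occur in it.
\item Updates with propositional conditions generate automatic structures \citep{AMP14}. Conversely, chains of indistinguishable histories have been used to encode computations and tilings \citep{Mey98,BM17}. Our Lemma~\ref{le:game} is a version of the latter idea.
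\item We borrow several tools. The record of a walk in Lemma~\ref{le:degree} is a simple code with a sliding block decoder \citep[cf.][]{ACH83}. Our splicing arguments follow the methods of crossing sequences \citep{Hen65} and of rectangle covers in communication complexity \citep{KN97}. Proposition~\ref{pr:iso} rests on the counting theorem for twin-width of \citet{BGKTW22}.
\end{itemize}

\paragraph{Structure of the paper} Section~\ref{sec:rules} recalls the framework and says what it means to generate a model. Section~\ref{sec:yes} builds the universal games for bounded uncertainty. Section~\ref{sec:no} proves that there is no universal game in general. Section~\ref{sec:cons} draws the consequences for frames and for logics, and Section~\ref{sec:end} lists open questions.

\section{Rule books and their runs}\label{sec:rules}

Throughout, $\Ag=\{1,\dots,m\}$ is a set of $m\ge2$ players, and logarithms are to base $2$. The first two definitions collect the notions of \citet{LW15} that we need.

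\begin{definition}[Rule book]
Let $\Act=\biguplus_{i\in\Ag}A_i$ be a finite set of actions. A \emph{game structure} $\G=(S,R,O)$ has a set $S$ of states, a partial function $R:S\times\Act\to S$, and a finite set $O(s,i)$ of information pieces for each state $s$ and player $i$. The actions available at a state belong to a single player. For $a\in A_i$, a special piece $p^a$ lies in $O(s,i)$ exactly when $a$ is available at $s$.

An \emph{observation model} $\U$ gives each player an equivalence relation $\tot_i$ on $\Act$. An \emph{epistemic model over $\G$} is a tuple $\M=(W,f,\sim)$, where $W\ne\emptyset$, $f:W\to S$, and each $\sim_i$ is an equivalence relation on $W$ such that $w\sim_iv$ implies $O(f(w),i)=O(f(v),i)$.

A \emph{rule book} is a triple $\B=(\G,\U,\M)$ with $S$ and $W$ finite. Its \emph{size} is $\max(|S|,|\Act|,|W|)$. It has a \emph{commonly known start} if $|W|=1$.
\end{definition}

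\begin{definition}[Levels]
A \emph{history} of length $n$ is a sequence $h=(w,a_1,\dots,a_n)$ for which the states $s_0=f(w)$ and $s_t=R(s_{t-1},a_t)$ are all defined. These histories form \emph{level} $n$ of the run. The state of $h$ is $s_n$. For two histories of length $n$ we put $h\sim_ih'$ iff $w\sim_iw'$ and, for $1\le t\le n$, both $a_t\tot_ia'_t$ and $O(s_t,i)=O(s'_t,i)$.
\end{definition}

In the notation of Li and Wang, level $n$ is $\M\otimes\U^n$. To compare different games we fix a finite vocabulary $\Phi$ of information pieces, none of the form $p^a$.

\begin{definition}[Generation]
A \emph{$\Phi$-model} $\HH=(W,\sim,V)$ has a non-empty set of worlds, equivalence relations $\sim_i$, and sets $V(w,i)\subseteq\Phi$ such that $w\sim_iv$ implies $V(w,i)=V(v,i)$. A level is regarded as a $\Phi$-model by putting $V(h,i)=O(s_n,i)\cap\Phi$. Bisimulations between $\Phi$-models preserve $V$ and satisfy the usual back and forth conditions for each $\sim_i$.

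A rule book \emph{reaches} a world of $\HH$ if that world is bisimilar to a history in some level. It \emph{generates} $\HH$ if it reaches all worlds of $\HH$.
\end{definition}

Note that a rule book may use further pieces, which the comparison ignores. This only makes the negative result stronger. In the positive result, the histories matched with a $\Phi$-model will carry no further pieces.

We call the classes of $\sim_i$ \emph{information sets}, or \emph{$i$-cells} for short. Cells of different players are regarded as different objects. Two graphs describe how cells overlap. The \emph{incidence graph} of a model has its worlds and cells as vertices, and joins each world to the $m$ cells containing it. The model is \emph{acyclic} if this graph is a forest. The \emph{cell graph} has the $1$-cells and $2$-cells as vertices, and joins a $1$-cell to a $2$-cell when they intersect. In the cell graph, an $i$-cell is labelled by $i$ and the pieces that $i$ has there.

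All our graphs are undirected. A \emph{p-morphism} of labelled graphs preserves labels and maps the neighbours of each vertex onto the neighbours of its image. If two worlds are bisimilar, then for $i=1,2$ their $i$-cells are bisimilar vertices of the cell graphs. Conversely, a labelled bipartite graph without isolated vertices is the cell graph of a model: the worlds are the edges, and $\sim_i$ is sharing the endpoint on side $i$. In this model any further players have the identity relation and no pieces.

\medskip

It helps to write a history as a word with positions $0,\dots,n$. The letter at $0$ is $w$, and the letter at $t\ge1$ is $(s_{t-1},a_t)$. Then $\sim_i$ compares histories letter by letter, using an equivalence relation on letters. We identify an $i$-cell with the corresponding word of equivalence classes, the \emph{view} of player $i$. In a rule book of size at most $c$, a view has at most $c^2$ possible letters at each position.

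For $J\subseteq\{0,\dots,n\}$, call $t<n$ a \emph{cut} of $J$ if exactly one of $t,t+1$ is in $J$. The \emph{$J$-splice} of two words takes its letters from the first on $J$ and from the second elsewhere.

\begin{lemma}[Splicing]\label{le:splice}
If two histories of length $n$ have the same state $s_t$ at every cut $t$ of $J$, then their $J$-splice is a history. Each player's view of it is the $J$-splice of her views of the two histories.
\end{lemma}
\begin{proof}
A word is a history iff each letter ends in the state in which the next begins. This is inherited away from the cuts and assumed at the cuts. Views are computed letter by letter.
\end{proof}

\section{Universal games for bounded uncertainty}\label{sec:yes}

In this section we add a preamble to a given game, so that plays of the preamble produce its possible initial uncertainties. Fix a finite game structure $\G_0=(S_0,R_0,O_0)$ with an observation model $\U_0$. A rule book \emph{extends} them if it adds states and actions but leaves unchanged the moves and information at the old states and the relations among the old actions.

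\subsection{From graphs to games}

Let $\Lambda=S_0\uplus\Ag$. In the incidence graph of a model over $\G_0$, label each world $w$ by $f(w)$ and each $i$-cell by $i$.

\begin{definition}[Generator]
A \emph{generator} is a $\Lambda$-labelled graph whose vertices are words over a finite alphabet $\Gamma$, such that:
\begin{itemize}
\item the vertices with any given label form a regular language;
\item edges join words of equal length, and they form a regular language over $\Gamma\times\Gamma$.
\end{itemize}
It \emph{covers} a connected labelled graph $X$ if one of its connected components has a p-morphism to $X$.
\end{definition}

Since $X$ is connected, such a p-morphism is onto.

\begin{lemma}\label{le:game}
For every generator there is a rule book with a commonly known start, extending $\G_0$ and $\U_0$, with the following property. If the generator covers the incidence graph of a connected model $\HH$ over $\G_0$, then every world of $\HH$ is linked to a history by a bisimulation that preserves states.
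\end{lemma}
\begin{proof}
Read a word over $\Gamma^{m+1}$ as a tuple $\bar x=(x_0,\dots,x_m)$ of words over $\Gamma$. Call it a \emph{star} if $x_0$ is a vertex with a label $\lambda(x_0)\in S_0$ and, for each $i\in\Ag$, the word $x_i$ is a neighbour of $x_0$ with label $i$. Take a complete deterministic finite automaton that recognizes the stars and computes $\lambda(x_0)$.

Add the states of this automaton to $\G_0$, together with a terminal state $\bot$ at which all players get a fresh piece. The play starts in the initial state of the automaton. At each automaton state, player 1 may play any letter of $\Gamma^{m+1}$, which moves the automaton, or a new action $\Stop$. The latter leads to $\lambda(x_0)$ if the word played is a star, and to $\bot$ otherwise. At automaton states, player 1 is told her available actions and nothing else is told to anyone. Player $i$ confuses two letters iff they agree in coordinate $i$.\footnote{So player 1 does not observe all of her own move, which Li and Wang allow. The moves could instead be given to an additional dealer whose knowledge is left out of the comparison.} Nobody confuses $\Stop$ with another action, or a new action with an old one.

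If $\bar x$ is a star, every history indistinguishable from $\bar x\,\Stop$ has the form $\bar y\,\Stop$ for a star $\bar y$. Moreover,
\[
\bar x\,\Stop\sim_i\bar y\,\Stop\iff x_i=y_i\ \text{ and }\ O_0(\lambda(x_0),i)=O_0(\lambda(y_0),i).
\]
Let $g$ be a p-morphism from a component $Y$ of the generator to the incidence graph of $\HH$. For each star with $x_0\in Y$, link $\bar x\,\Stop$ to $g(x_0)$. This preserves states. Every vertex of $Y$ above a world has neighbours above all $m$ cells of that world, and so extends to a star. Hence every world is linked to a history.

For the forth condition, let $\bar x\,\Stop\sim_i\bar y\,\Stop$ with $x_0\in Y$. Then $y_0$ is a neighbour of $x_i$, so $y_0\in Y$, and both $g(x_0)$ and $g(y_0)$ lie in the $i$-cell $g(x_i)$.

For the back condition, let $g(x_0)\sim_iv$. Then $v$ lies in the cell $g(x_i)$, so $x_i$ has a neighbour $y_0$ with $g(y_0)=v$. Extend $y_0$ to a star $\bar y$ with $y_i=x_i$. Player $i$ has the same pieces at $g(x_0)$ and $v$, and therefore $\bar x\,\Stop\sim_i\bar y\,\Stop$.
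\end{proof}

\subsection{Two generators}

Both generators use words that we call \emph{tables}. A table is a sequence of rows, written one after another. A row consists of two non-empty words of equal length on parallel tracks, the \emph{key} and the \emph{register}, followed by a separating letter called the \emph{tag}. The row \emph{matches} if its key equals its register. A finite automaton can tell which rows match. Intuitively, if all registers hold the same word, the automaton can look that word up in the table. It cannot check that the registers are equal, but it will not have to: the edges preserve their equality in both directions.

\begin{lemma}\label{le:degree}
For every $\Delta\ge1$ there is a generator that covers all finite connected $\Lambda$-labelled graphs whose degrees lie between $1$ and $\Delta$.
\end{lemma}
\begin{proof}
Let $\Sigma=\{1,\dots,\Delta\}\times\{0,1\}^2$, and identify $\Sigma$ with the cyclic group of order $4\Delta$ in any way. For $\delta\in\Sigma$ put
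\[
\mathrm{sh}_\delta(\sigma_1\sigma_2\cdots\sigma_\ell)=\sigma_2\cdots\sigma_\ell\,(\sigma_1+\delta).
\]
This is a bijection of $\Sigma^\ell$ for each $\ell\ge1$.

\emph{The generator.} Keys and registers are words over $\Sigma$. A tag consists of a label from $\Lambda$ and a set of \emph{allowed} elements of $\Sigma$. The vertices are the tables with exactly one matching row, and the label of a vertex is the label in the tag of that row. For vertices $x,y$, write $x\to y$ if they have the same keys and tags, and there is a $\delta$, allowed by the matching row of $x$, such that $\mathrm{sh}_\delta$ turns every register of $x$ into the corresponding register of $y$. An automaton checks this by guessing $\delta$ and remembering, within each row, the first register letter of $x$ and the previous register letter of $y$. The edge relation is the symmetric closure of $\to$.

\emph{Recording a walk.} Let $X$ be a graph as in the statement. Name its vertices by distinct strings of $k\ge1$ bits. For each vertex $v$, choose a map $a\mapsto v\cdot a$ from $\{1,\dots,\Delta\}$ onto the neighbours of $v$. A vertex $v_0$ and a sequence $a_1,a_2,\dots$ determine a walk $v_t=v_{t-1}\cdot a_t$. The \emph{log} of the walk is a word over $\Sigma$. Its letter number $t=qk+j$, where $1\le j\le k$, consists of $a_t$, a mark which is $1$ iff $j=1$, and bit $j$ of the name of $v_{qk}$.

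A \emph{window} is a word formed by the last $2k$ letters of some log. One of the first $k$ letters of a window is marked. The $k$ letters starting there spell out the name of some $v_{qk}$, and the window contains all of $a_{qk+1},a_{qk+2},\dots$. So a window $\sigma$ determines the last vertex $g(\sigma)$ of every walk from which it arises.

Write $\sigma\to\sigma'$ if some walk with window $\sigma$ has a one-step extension with window $\sigma'$. Then $g(\sigma)$ and $g(\sigma')$ are adjacent. Also, every neighbour of $g(\sigma)$ is $g(\sigma')$ for some $\sigma'$ with $\sigma\to\sigma'$, since any walk can be extended by any $a$. Join the windows by the symmetric closure of $\to$, and give $\sigma$ the label of $g(\sigma)$. Then $g$ is a p-morphism from this graph of windows to $X$.

\emph{Storing the windows.} Form a table with one row for each window $\omega$. The key of the row is $\omega$. Its tag holds the label of $g(\omega)$ and allows those $\delta$ for which $\omega\to\mathrm{sh}_\delta(\omega)$. For a window $\sigma$, let $x_\sigma$ be this table with $\sigma$ in every register. It is a vertex with the same label as $\sigma$.

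Whenever $\sigma\to\sigma'$, we have $\sigma'=\mathrm{sh}_\delta(\sigma)$ for some $\delta$. Hence the $\to$-successors of $x_\sigma$ are exactly the $x_{\sigma'}$ with $\sigma\to\sigma'$. Now suppose $y\to x_\sigma$. Since $\mathrm{sh}_\delta$ is injective, all registers of $y$ hold the same word. Since $y$ has a matching row, that word is a window $\omega$, and $y=x_\omega$. So the tables $x_\sigma$ form a union of components of the generator, isomorphic to the graph of windows. Any one of these components will do.
\end{proof}

\begin{lemma}\label{le:tree}
There is a generator that covers all finite $\Lambda$-labelled trees.
\end{lemma}
\begin{proof}
Now keys and registers are binary words, and a tag holds a label and says whether its row is \emph{selected}. The vertices are the tables in which exactly one row is selected and that row matches. The selected row gives the label. For vertices $x,y$, write $x\to y$ if:
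\begin{itemize}
\item they have the same keys and labels;
\item each register of $y$ is that of $x$ rotated one place to the right;
\item the selected row of $y$ comes after that of $x$, and no row strictly between them matches in $x$.
\end{itemize}
These conditions are regular. The edge relation is again the symmetric closure of $\to$.

Given a tree, choose a root and let $\ell$ be its height plus $2$. Encode $d<\ell$ by $0^d10^{\ell-1-d}$. Form a table with one row for each node, in depth-first preorder, holding the label of the node and, as key, its depth. Let $x_u$ be this table with row $u$ selected and the depth of $u$ in all registers. In preorder, the parent of a node is the last earlier node whose depth is smaller by one. Rotation is bijective, and no key encodes $\ell-1$. Therefore the $\to$-successors of $x_u$ are the $x_v$ for the children $v$ of $u$, and its only $\to$-predecessor is the table of its parent, if it has one. The tables $x_u$ thus form a component isomorphic to the tree.
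\end{proof}

\begin{theorem}\label{th:yes}
Let $D\ge1$. Call a model \emph{$D$-admissible} if it is finite and either is acyclic or has at most $D$ worlds in each information set.
\begin{enumerate}
\item Every finite game structure $\G_0$ with an observation model extends to a rule book with a commonly known start, such that every world of every $D$-admissible model over $\G_0$ is linked to a history by a bisimulation that preserves states.
\item For every finite $\Phi$, one rule book with a commonly known start generates all $D$-admissible $\Phi$-models.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1) it suffices to consider connected models. The incidence graph of such a model is a tree or has degrees between $1$ and $\Delta=\max(D,m)$. Take the union of the generators of Lemmas~\ref{le:degree} and~\ref{le:tree} over disjoint alphabets, and apply Lemma~\ref{le:game}. For (2), let $\G_0$ have one terminal state for each assignment of subsets of $\Phi$ to the players.
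\end{proof}

The bisimulations in (1) are $\G$-bisimulations in the sense of \citet{LW15}, who show that these preserve their whole dynamic language. So the history and the world agree on what the players will know in the rest of the game as well. In this sense, all initial uncertainties with information sets of bounded size can be moved into the rules at once.

\subsection{Bisimulation versus isomorphism}

Li and Wang compare models by logical equivalence rather than by isomorphism. The construction above depends on that choice, since it represents each world many times over. We now show that this is unavoidable.

\begin{proposition}\label{pr:iso}
Let $m=2$. For every rule book there is a finite connected model, all of whose information sets have three worlds, that is not isomorphic to a connected component of any level.
\end{proposition}
\begin{proof}
We use two facts about twin-width. First, suppose the vertices of a graph can be merged into one part, two parts at a time, so that each part is always adjacent to at most $d$ others. Then the graph has twin-width at most $d$, directly from the definition. Second, for each $d$ there is a $\gamma$ such that at most $\gamma^nn!$ graphs on $\{1,\dots,n\}$ have twin-width at most $d$ \citep{BGKTW22}.

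Let the rule book have size $c$. Suppose a component of level $n$ is isomorphic to the model of a cubic bipartite graph $X$. For $t\le n$, let $\mathcal P_t$ be the partition that groups the cells of the component by their player and their view on positions $0,\dots,t$. Then $\mathcal P_n$ consists of singletons, $\mathcal P_0$ has at most $2c$ parts, and each part of $\mathcal P_t$ contains at most $c^2$ parts of $\mathcal P_{t+1}$.

Fix a part of $\mathcal P_t$, belonging to player $i$, and a state $s$. Consider the histories in its cells that have state $s$ at time $t$, and let $h$ be one of them. By Lemma~\ref{le:splice}, the prefix up to $t$ of any of them, followed by the rest of $h$, lies in the $i$-cell of $h$. So there are at most three such prefixes. A prefix determines the part of the other player. Hence each part of $\mathcal P_t$ is adjacent to at most $3c$ others.

Pass from each $\mathcal P_{t+1}$ to $\mathcal P_t$ by merging two parts at a time, and finally merge the parts of $\mathcal P_0$. No part is ever adjacent to more than $(3c+1)c^2$ others. If the proposition failed, this would bound the twin-width of all cubic bipartite graphs, as their components can be treated one by one. But unions of three disjoint perfect matchings give $(n!)^3/2^{O(n)}$ such graphs on $2n$ vertices, which exceeds $\gamma^{2n}(2n)!$ for large $n$.
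\end{proof}

\section{There is no universal game}\label{sec:no}

In this section we prove that the restriction in Theorem~\ref{th:yes} cannot be dropped.

\begin{theorem}\label{th:no}
Let there be at least two players, and let $|\Phi|\ge2$. For every $c\ge4$ there is a $\Phi$-model $\HH_c$ with $2^{O((\log c\,\log\log c)^3)}$ worlds, none of which is reached by any rule book of size at most $c$. In particular, no rule book generates all finite $\Phi$-models.
\end{theorem}

We first study a class of matrices, then choose $\HH_c$ so as to avoid certain of these matrices, and finally show that a rule book reaching $\HH_c$ would yield one of them.

\subsection{Simple matrices}

Let $L\ge2$ be a power of two, to be fixed shortly, and put
\[
k=\log L+1,\qquad r=c^{3k},\qquad \Omega=\{1,\dots,L\}\times\{0,1\}\times\{1,\dots,r\},\qquad \rho=|\Omega|=2Lr.
\]
Choose a maximal set $Z\subseteq\{0,1\}^L$ in which any two words differ in at least $L/4$ places. We call its elements \emph{names}, and put $N=|Z|$. By Hoeffding's inequality, the words at distance less than $L/4$ from a given word make up a fraction at most $e^{-L/8}$ of all words. So $N\ge e^{L/8}$.

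\begin{definition}[Simple matrix]
A matrix $F:X\times Y\to Z$ is \emph{simple} if there are maps $\alpha:X\to2^\Omega$ and $\beta:Y\to2^\Omega$ such that, for all $x,y,j,b$,
\[
F(x,y)_j=b\iff (j,b,\pi)\in\alpha(x)\cap\beta(y)\ \text{ for some }\pi.
\]
\end{definition}

Intuitively, each bit of an entry has a short certificate that the row and the column can check separately. The next lemma says that a few columns suffice to exhibit the variety in all rows at once. For an integer $\theta\ge2$, let $\kappa(\theta)=\rho^{\lceil3\log\theta\rceil}$.

\begin{lemma}\label{le:sample}
For every simple matrix and every $\theta\ge2$, there is a set of at most $\kappa(\theta)$ columns on which each row takes either all of its values or at least $\theta$ different values.
\end{lemma}
\begin{proof}
Let $d=\lceil3\log\theta\rceil$. For each tuple in $\Omega^d$ whose entries all lie in $\beta(y)$ for some column $y$, choose one such column. This gives at most $\rho^d$ columns.

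Let $Z'$ be the set of values of a row $x$ on the chosen columns. Suppose that $|Z'|<\theta$ and that some $z=F(x,y)$ is not in $Z'$. For any set of names other than $z$, averaging gives a position where at least a quarter of them differ from $z$. Since $(3/4)^d|Z'|<1$, repeating this gives positions $j_1,\dots,j_d$ such that every member of $Z'$ differs from $z$ in at least one of them. For each $l\le d$ pick $(j_l,z_{j_l},\pi_l)\in\alpha(x)\cap\beta(y)$, and let $y'$ be the column chosen for this tuple. Then $F(x,y')$ agrees with $z$ at $j_1,\dots,j_d$. So it is not in $Z'$, a contradiction.
\end{proof}

Now put
\[
M=\kappa(6\rho),\qquad K=c^4M,\qquad T=K\kappa(K).
\]
We have $\log\rho=O(\log c\log L)$, $\log K=O(\log^2\rho)$ and $\log T=O(\log^3\rho)$. As $N\ge e^{L/8}$, we can therefore fix a power of two $L=O((\log c\,\log\log c)^3)$ for which
\begin{equation}\label{eq:N}
N>4c^4MT.
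\end{equation}

\subsection{The model}

For a relation $E$ on $Z$, let $E(z)$ be the set of names related to $z$.

\begin{lemma}\label{le:random}
There is a symmetric relation $E$ on $Z$ with the following properties.
\begin{description}
\item[(E1)] $|E(z)|\ge N/4$ for all $z\in Z$.
\item[(E2)] There are no distinct names $z_1,\dots,z_M$ and simple $M\times M$ matrix such that, for each $a\le M$, row $a$ takes at least $6\rho$ values and all of them lie in $E(z_a)$.
\end{description}
\end{lemma}
\begin{proof}
Put each unordered pair of names, loops included, into $E$ independently with probability $1/2$. By Hoeffding's inequality, (E1) fails with probability at most $Ne^{-N/8}$. This is less than $1/2$, since $N>64$.

A simple matrix is determined by $\alpha$ and $\beta$, so there are at most $2^{2M\rho}$ simple $M\times M$ matrices. There are at most $2^{LM}\le2^{M\rho/2}$ choices of $z_1,\dots,z_M$. For a given matrix and given names to violate (E2), at least $6M\rho$ specified ordered pairs must lie in $E$, and hence at least $3M\rho$ unordered ones. So (E2) fails with probability at most $2^{2M\rho+M\rho/2-3M\rho}<1/2$.
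\end{proof}

We define $\HH_c$ by its cell graph. Take distinct $p,q\in\Phi$. For each name $z$ and each $i\in\{1,2\}$, there is a \emph{main vertex} $(i,z)$ on side $i$, which carries no pieces. Join $(1,z)$ to $(2,z')$ iff $z'\in E(z)$.

Each main vertex $(i,z)$ is also the root of its own tree, which displays $z$. Take the complete binary tree of depth $k-1$, number its leaves $1,\dots,L$, and attach one more vertex below each leaf. Sides alternate with depth. The pieces are placed as follows:
\begin{itemize}
\item $p$ is carried by the vertices whose depth is $1$ or $2$ modulo $4$;
\item at depths $1,\dots,k-1$, the piece $q$ is carried by the right children;
\item the vertex below leaf $j$ carries $q$ iff $z_j=1$.
\end{itemize}
The graph has at most $N^2+6NL=2^{O(L)}$ edges, so $\HH_c$ has the size claimed in Theorem~\ref{th:no}.

The \emph{trace} of a walk in a cell graph lists the sets of pieces at the vertices that it visits after the first. Let $\mathrm{tr}(j,b)$ be the trace of the descent from the root to the vertex below leaf $j$, in a tree with $z_j=b$. It has length $k$ and depends only on $j$ and $b$.

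Consider any walk from $(i,z)$ with trace $\mathrm{tr}(j,b)$. Its first step enters the tree of $(i,z)$, because main vertices do not carry $p$. It then keeps descending, because the parent and the children of a vertex differ on $p$. The piece $q$ directs it to leaf $j$. Hence such a walk exists iff $z_j=b$.

\subsection{No short interval controls the names}

Suppose, for a contradiction, that a rule book of size at most $c$ reaches a world of $\HH_c$ at level $n$. We work in the cell graph of that level. Call a cell $C$ \emph{main} if it is bisimilar to a main vertex $(i,z)$, and put $\tau(C)=z$. Main cells exist, since every vertex in the cell graph of $\HH_c$ is connected to a main vertex. Bisimilar vertices have the same traces. So the name $\tau(C)$ is well defined, and for every main cell $C$:
\begin{description}
\item[(M1)] $\tau(C)_j=b$ iff some walk from $C$ has trace $\mathrm{tr}(j,b)$;
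\item[(M2)] the main neighbours of $C$ are its neighbours without $p$, and the set of their names is $E(\tau(C))$.
\end{description}
Recall that cells are words. If $x$ and $y$ are words on disjoint sets of positions, we write $x\cup y$ for their combination.

\begin{lemma}\label{le:grid}
Let $J$ be an interval of positions and $i\in\{1,2\}$. Let $X$ be a set of words on $J$ and $Y$ a set of words on its complement, such that $x\cup y$ is a main $i$-cell for all $x\in X$ and $y\in Y$. Then the matrix $F(x,y)=\tau(x\cup y)$ is simple.
\end{lemma}
\begin{proof}
A walk of length $k$ is witnessed by $k$ histories, one in the intersection of each two consecutive cells. The \emph{pattern} of a witnessed walk lists the states of these histories at the cuts of $J$ and at time $n$. An interval has at most two cuts, so we can number the patterns within $\{1,\dots,r\}$.

Put $(j,b,\pi)\in\alpha(x)$ iff some $i$-cell that equals $x$ on $J$ starts a witnessed walk with trace $\mathrm{tr}(j,b)$ and pattern $\pi$. Define $\beta(y)$ in the same way, using $i$-cells that equal $y$ outside $J$.

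If $F(x,y)_j=b$, then (M1) gives a walk from $x\cup y$, and so some $(j,b,\pi)$ lies in both sets. Conversely, suppose $(j,b,\pi)\in\alpha(x)\cap\beta(y)$. Take the two witnessed walks and form the $J$-splices of their corresponding histories. By Lemma~\ref{le:splice}, these are histories, and they witness a walk from $x\cup y$. The states at time $n$ are unchanged, so its trace is still $\mathrm{tr}(j,b)$. By (M1), $F(x,y)_j=b$.
\end{proof}

Call an interval $J$ of positions \emph{rich} if there are $K$ main cells of the same player that agree outside $J$ and have different names. The following lemma is the heart of the proof.

\begin{lemma}\label{le:split}
If a rich interval $J$ is the disjoint union of non-empty intervals $J_1$ and $J_2$, then $J_1$ or $J_2$ is rich.
\end{lemma}
\begin{proof}
Suppose that neither is rich, and let $C_1,\dots,C_K$ witness that $J$ is.

\emph{Step 1: many neighbours form a product.} The \emph{type} of a history lists its states at the cuts of $J_1$ and $J_2$ and at time $n$. There are at most three such cuts, and they include those of $J$. So there are at most $c^4$ types, and splicing two histories of one type along $J_1$, $J_2$ or $J$ gives a history of that type.

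For a type $\xi$, let $\mathcal N_a(\xi)$ be the set of neighbours of $C_a$ that share with it a history of type $\xi$. These neighbours all carry the same pieces, so by (M2) either all or none of them are main. By (M2), (E1) and \eqref{eq:N}, each $a$ has a type $\xi$ for which $\mathcal N_a(\xi)$ consists of main cells with more than $MT$ different names. Since $K=c^4M$, we may assume that one type $\xi$ serves for $a=1,\dots,M$.

By Lemma~\ref{le:splice}, for each of these $a$ we have
\[
\mathcal N_a(\xi)=\{x^1\cup x^2\cup y\mid x^1\in X^1_a,\ x^2\in X^2_a,\ y\in Y_a\},
\]
where $X^1_a$, $X^2_a$ and $Y_a$ are the sets of restrictions of its members to $J_1$, to $J_2$ and to the complement of $J$.

Moreover, $Y_a$ does not depend on $a$. Indeed, let $h\in C_a$ and $h'\in C_b$ have type $\xi$. Their $J$-splice lies in $C_a$, because $C_a$ and $C_b$ agree outside $J$. Outside $J$, the other player has the same view of the splice as of $h'$. So $Y_b\subseteq Y_a$. We write $Y$ for the common set.

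\emph{Step 2: with the outside fixed, there are few names.} Fix $a\le M$ and $y\in Y$, and consider the matrix
\[
(x^1,x^2)\longmapsto\tau(x^1\cup x^2\cup y)\qquad\text{on } X^1_a\times X^2_a.
\]
It is simple, by Lemma~\ref{le:grid} for $J_1$. Each row takes fewer than $K$ values, since $J_2$ is not rich. By Lemma~\ref{le:sample}, all values of the matrix occur in some $\kappa(K)$ or fewer columns. Each column takes fewer than $K$ values, since $J_1$ is not rich. So the matrix takes at most $K\kappa(K)=T$ values.

\emph{Step 3: varying the outside gives many names.} Fix $a\le M$. Let $F_a$ be the matrix of names whose rows are the words $x^1\cup x^2$ with $x^1\in X^1_a$ and $x^2\in X^2_a$, and whose columns are the words in $Y$. It is simple, by Lemma~\ref{le:grid} for $J$. By Step 1 it takes more than $MT$ values, and by Step 2 each column takes at most $T$. If every row took fewer than $6\rho$ values, Lemma~\ref{le:sample} would put all values into at most $\kappa(6\rho)=M$ columns, which is impossible. So some row $x_a$ takes at least $6\rho$ values. By (M2), they all lie in $E(\tau(C_a))$.

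\emph{Step 4: the same outside cannot serve all the cells.} The matrix $(a,y)\mapsto\tau(x_a\cup y)$ on $\{1,\dots,M\}\times Y$ is simple, again by Lemma~\ref{le:grid}. By Lemma~\ref{le:sample}, there are at most $M$ columns on which every row still takes at least $6\rho$ values. Deleting or repeating rows and columns preserves simplicity, so we obtain a simple $M\times M$ matrix with this property. Together with the distinct names $\tau(C_1),\dots,\tau(C_M)$, it contradicts (E2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
The interval $\{0,\dots,n\}$ is rich, since the main neighbours of any main cell have at least $N/4\ge K$ names. By Lemma~\ref{le:split}, a shortest rich interval consists of a single position. But at most $c^2<K$ cells of one player agree outside a single position. This contradiction shows that no world of $\HH_c$ is reached.
\end{proof}

\begin{remark}
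The theorem carries over to dynamic epistemic logic with propositional pre- and postconditions, taking one atom for each player and piece. Fix a finite S5 initial model and a finite S5 event model of this kind. Use the valuations of the relevant atoms as states, with one more state recording that a precondition has failed. As in Lemma~\ref{le:game}, let all events be available, and give out the pieces, or announce the failure, only after a final $\Stop$. Any world of a $\Phi$-model that the iterated update produces up to bisimulation is reached by this rule book. So the iterated update misses $\HH_c$ for all large $c$.
\end{remark}

\section{Frames and logics}\label{sec:cons}

\subsection{Dense frames}

The model $\HH_c$ was chosen at random, but a bisimilar model can be found inside every sufficiently dense frame. Here a \emph{frame} is a model without its valuation, and a \emph{subframe} is its restriction to a non-empty set of worlds.

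\begin{proposition}\label{pr:dense}
Let $m=2$ and $|\Phi|\ge2$. For every $c\ge4$ there is a $d$ with the following property. Every finite frame whose cell graph has minimum degree at least $d$ has a subframe carrying a $\Phi$-model that no rule book of size at most $c$ generates.
\end{proposition}
\begin{proof}
The two sides of the cell graph of $\HH_c$ have the same number $g$ of vertices. We use these vertices as colours for the corresponding sides of the given cell graph. Call the sides of the latter $X$ and $Y$, where $|X|\ge|Y|$. Choose $d$ so that $g\,e^{-d/(4g^2)}\le1/2$.

Independently for each $y\in Y$, give it each of the $g$ colours with probability $1/(4g^2)$, and leave it uncoloured otherwise. Call $x\in X$ \emph{full} if it has neighbours of all colours. The expected number of full vertices is at least $|X|/2$, and that of coloured vertices is $|Y|/(4g)$. So we can fix a colouring with more than $g$ times as many full vertices as coloured ones. For each full $x$, choose a set $e_x$ consisting of one neighbour of each colour.

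Let $Y'$ be a minimal non-empty set of coloured vertices such that $e_x\subseteq Y'$ for at least $g|Y'|$ full vertices $x$. By minimality, each $Y''\subseteq Y'$ meets $e_x$ for at least $g|Y''|$ of these $x$. By Hall's theorem, we can assign to each $y\in Y'$ its own $g$ vertices $x$ with $y\in e_x\subseteq Y'$. Give these $g$ vertices the $g$ different colours of their side, and let $X'$ be the set of all assigned vertices.

Within $X'\cup Y'$, every vertex now has neighbours of all colours of the opposite side. Keep only the edges whose colours are adjacent in the cell graph of $\HH_c$, and give each vertex the label of its colour. The colouring is then a p-morphism onto that graph. Choosing one world for each remaining edge gives a model on a subframe, each of whose worlds is bisimilar to a world of $\HH_c$. Now apply Theorem~\ref{th:no}.
\end{proof}

\begin{corollary}\label{co:dense}
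Let $m=2$ and $|\Phi|\ge2$. Let $\mathcal K$ be a class of finite frames, in each of which all vertices of the cell graph have the same degree. Some rule book generates all $\Phi$-models on subframes of members of $\mathcal K$ if and only if these degrees are bounded.
\end{corollary}
\begin{proof}
If the degrees are unbounded, use Proposition~\ref{pr:dense}. Suppose they are at most $D$. Worlds that neither player distinguishes are bisimilar, and identifying them leaves at most $D$ worlds in each information set. So Theorem~\ref{th:yes} applies.
\end{proof}

\subsection{The logic of a single game}

The epistemic language over $\Phi$ has atoms $p_i$, true at $w$ iff $p\in V(w,i)$, Boolean connectives, and a knowledge operator for each player. A formula is \emph{valid} if it holds throughout all $\Phi$-models. The completeness theorem of Li and Wang ranges over all games. For formulas without action modalities, we can now say when a single finite game is enough.

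\begin{corollary}\label{co:logic}
Let there be at least two players, and let $\Phi$ be finite.
\begin{enumerate}
\item There is a rule book with a commonly known start such that an epistemic formula over $\Phi$ is valid iff it holds at all histories of that rule book.
\item Let $|\Phi|\ge2$, and add common knowledge to the language. For every $c$ there is a formula over $\Phi$ that is not valid but holds at all histories of all rule books of size at most $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), take the rule book of Theorem~\ref{th:yes}(2). Its levels are $\Phi$-models, so valid formulas hold at all its histories. For the converse, it suffices to show that a satisfiable formula, say of modal depth $d$, holds in a finite acyclic model. This follows by the usual unravelling. Start with a copy of a satisfying world, at stage $0$. Give each new copy a fresh $i$-cell for every player $i$ for whom it does not yet have one. If the copy is at a stage $t<d$, add to this cell, at stage $t+1$, one copy for each depth-$d$ modal type occurring in the original $i$-cell. There are finitely many such types, so the result is finite and acyclic. By induction on formulas, a copy at stage $t$ agrees with its original up to depth $d-t$.

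For (2), we may assume $c\ge4$. Every world of a finite model over a finite vocabulary has a formula, in the language with common knowledge, that holds at exactly the worlds bisimilar to it \citep{Ben06}. Take the negation of this formula for a world of $\HH_c$.
\end{proof}

So the models that a finite game must miss cannot be detected at any finite order of mutual knowledge. One game approximates all of them to every finite depth.

\section{Conclusions and future work}\label{sec:end}

We have asked how much of the variety of finite epistemic models can be traced back to fixed finite rules, for players with synchronous perfect recall and over a fixed finite vocabulary. Up to bisimulation, one game accounts for all models with information sets of a given bounded size, and for all acyclic models. With at least two players and two pieces, no game accounts for all finite models. Initial uncertainty is therefore a real ingredient of the framework: any one finite instance can be written into the rules, but no finite preamble replaces all of them.

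Several questions remain open.
\begin{itemize}
\item Which classes of finite models closed under submodels are generated by one game? Corollary~\ref{co:dense} answers this for classes arising from two-player frames of uniform degree. Acyclic models show that the maximum degree is not the right parameter in general.
\item How large must the rules be? By Theorem~\ref{th:no}, some models with at most $n$ worlds need rule books of size $2^{\Omega((\log n)^{1/3}/\log\log n)}$. Size $n$ always suffices, by taking the model itself as the initial uncertainty.
\item What happens under other assumptions about the players? Our negative proof relies on Lemma~\ref{le:splice}. It does not cover players without a clock, or rules whose moves depend on what the players know.
\end{itemize}

\end{document}
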